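# Partial coherence of identical Kuramoto oscillators with unequal time delays in positive and negative couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known stability diagrams of identical, sinusoidally coupled oscillators with delayed positive and negative couplings contain coherent, incoherent and bistable regions. We ask when there is a fourth region, in which incoherence is unstable and every uniformly rotating coherent state is unstable to a spreading of the phases. For an irrational ratio of the two delays, such a region exists if and only if the mean delay, weighted by the signed couplings, is negative. For a rational ratio $m/n$, the exact criterion contains one more inequality, which depends on $m-n$ modulo 4. In particular, the ratios 2:1, 3:2 and 3:1 never give a fourth region. The same criterion decides whether a uniformly rotating, partially coherent state with nonzero mean field can be linearly stable. In an explicit weak-coupling part of the region, we prove that large finite networks started from random phases settle permanently near this state with high probability. Its coherence decreases as the coupling grows. For suitable parameters, arbitrarily many stable levels of coherence coexist.

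*Introduction.* The Kuramoto model [1] describes how a mean field organizes a population of oscillators. When the oscillators are identical and their sinusoidal coupling is instantaneous, attraction favors coherence and repulsion favors incoherence. A time delay makes the effective sign of the coupling depend on the collective frequency, so the two states need no longer exclude each other.

Yeung and Strogatz [2] found the stability diagram for one delay. It has three regions, where coherence, incoherence, or both are stable. Wu and Dhamala [3] divided the population into a group sending positive coupling with delay $\tau_1$ and a group sending negative coupling with delay $\tau_2$. For $\tau_1=\tau_2$ and for $\tau_2=0$ they obtained the same three regions. Their later work [4] also treats $\tau_1=0$, and nonidentical oscillators with exponentially distributed delays. Other studies of delay with distributed frequencies include [5–7]. The closest is that of Petkoski and colleagues [7], who derived the reduced equation and its rotating solutions for two delays with positive weights and Lorentzian frequencies, and explored their stability numerically.

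In neuronal networks, excitation and inhibition generally have different, nonzero delays. It is therefore natural to ask whether the fourth combination, with neither state stable, is forbidden in the model of [3] or only absent from the cases solved. Identical oscillators caught between two unstable states can become partially synchronized. Rosenblum and Pikovsky [8] obtained this behavior from a phase lag that depends on the order parameter. It also arises from a second coupling harmonic [9], and in two-group models whose groups have different frequencies or inputs [10,11]. None of these ingredients is built into the model of [3]. Delays do generate effective nonlinear interactions (see [12] and references therein), but we know of no criterion for when they open the fourth region.

In this work, we obtain that criterion for sinusoidal coupling, for all pairs of delays and all coupling ratios. We show that it also governs stable partial coherence and the return of incoherence at stronger coupling. For weak coupling, we then prove that finite networks reach the partially coherent state from random phases.

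*Methods and results.* We consider two groups of $N_1$ and $N_2$ oscillators. Let $Z_a$ be the average of $e^{i\theta_j}$ over group $a$. With sinusoidal coupling, the model of [3] is

$$\dot\theta_j=\omega_0+\operatorname{Im}(He^{-i\theta_j}),\qquad H(t)=k_1Z_1(t-\tau_1)+k_2Z_2(t-\tau_2). \tag{1}$$

Here $k_1=k>0$, $k_2=-ck<0$, $\tau_1,\tau_2\ge0$, and $\omega_0$ is real. We write $\kappa=(1+c)k$ and $\tau=\max(\tau_1,\tau_2)$, and we define

$$A(x)=\cos x\tau_1-c\cos x\tau_2,\qquad S(x)=\sin x\tau_1-c\sin x\tau_2 .$$

We assume $\tau>0$ and exclude the degenerate case where both $c=1$ and $\tau_1=\tau_2$. The zeros of $A$ are then isolated. We call a frequency $\Omega$ *anomalous* if

$$A(\Omega)=0,\qquad A'(\Omega)S(\Omega)>0. \tag{2}$$

This means that the transfer function $A-iS$ of the coupling is purely imaginary at $\Omega$ and that its group delay there, $-A'/S$, is negative. To each zero $\Omega$ of $A$ with $S(\Omega)\ne0$ we attach the number

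$$k_*=\frac{\omega_0-\Omega}{S(\Omega)}. \tag{3}$$

The analysis has four parts. In (a) and (b), we reduce the stability questions to the existence of an anomalous frequency. In (c), we decide when one exists. In (d), we treat finite networks.

*(a) Stability analysis of coherent and incoherent states.* For $\ell>0$, put

$$F_\ell(x)=x+\ell S(x)-\omega_0,\qquad \chi_\ell(\lambda)=\lambda-i\omega_0-\ell(e^{-\lambda\tau_1}-ce^{-\lambda\tau_2}).$$

A coherent state $\theta_j=\Omega t$ exists when $F_k(\Omega)=0$. Small phase differences about it obey $\dot\Delta=-kA(\Omega)\Delta$, so we call it *transversally unstable* if $A(\Omega)<0$.

In the incoherent state of the infinite system, both groups are uniformly distributed. Linearization gives $\dot Z_a=i\omega_0Z_a+H/2$, and hence the characteristic equation $\chi_{k/2}(\lambda)=0$ for $H$. We call incoherence *unstable* if some root has positive real part, and *stable* if all roots have negative real parts. As in [2,3], the modes that produce no field are neutral.

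For fixed $(c,\tau_1,\tau_2)$, the *fourth region* is the set of $(\omega_0,k)$ where incoherence is unstable and every coherent state is transversally unstable.

The two stability problems are linked by the identity

$$\chi_\ell(ix)=-\ell A(x)+iF_\ell(x). \tag{4}$$

Call $\ell$ *regular* if (4) has no real zero, and let $U(\ell)$ count the roots of $\chi_\ell$ with positive real part. In that half-plane, $\chi_\ell(\lambda)=\lambda+O(1)$. By the argument principle, for regular $\ell$ the number $U(\ell)$ equals the net number of upward crossings of the negative real axis by (4) as $x$ increases. Thus

$$U(\ell)=\frac12\sum\left[\operatorname{sgn}F_\ell(x_+)-\operatorname{sgn}F_\ell(x_-)\right]. \tag{5}$$

The sum runs over the components $(x_-,x_+)$ of $\{A>0\}$, with $F_\ell(\pm\infty)=\pm\infty$. Only finitely many terms are nonzero.

In the fourth region, the curve $\chi_k(ix)$ avoids $(-\infty,0]$. Hence $k$ is regular and $U(k)=0$. This says that incoherence is stable at coupling $2k$.

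Suppose more generally that incoherence is unstable at $k$ and stable at some $k'>k$. Then $A(\omega_0)$ and $S(\omega_0)$ do not both vanish, since otherwise $i\omega_0$ would be a root at every coupling. The nonregular values of $\ell$ are therefore the positive numbers (3). Only finitely many lie in a bounded interval, because $|\omega_0-\Omega|\le(1+c)k_*$.

An unstable root of $\chi_{k/2}$ persists at slightly larger regular values of $\ell$. So (5) must decrease across some $k_*\in(k/2,k'/2)$. When $\ell$ passes $k_*$, the sign of $F_\ell(\Omega)$ jumps by $2\operatorname{sgn}S(\Omega)$. Zeros at which $A$ does not change sign make no net contribution to (5). A decrease therefore requires a zero $\Omega$ at which $S(\Omega)A(x)$ changes from negative to positive.

This zero is simple. Otherwise $\tau_1\ne\tau_2$ and $A=A'=A''=0$ at $\Omega$. The equations $A=A''=0$ give $\cos\Omega\tau_1=\cos\Omega\tau_2=0$. Then $A'=0$ gives $\sin\Omega\tau_1=\sin\Omega\tau_2$ and $\tau_1=c\tau_2$. It follows that

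$$A'''(\Omega)S(\Omega)=-c\tau_2^3(c+1)(c-1)^2<0,$$

which is a sign change in the wrong direction. Hence $\Omega$ is anomalous.

Conversely, let $\Omega$ be anomalous, and suppose that

$$k_*<k<2k_*,\qquad \kappa\tau\le\tfrac14,\qquad \Omega\text{ is the only zero of }A\text{ in }[\omega_0-\kappa,\omega_0+\kappa]. \tag{6}$$

The first condition defines an open wedge in the $(\omega_0,k)$ plane with its tip at $(\Omega,0)$. The other two hold near the tip.

For $\ell\le k$ we have $F_\ell'\ge3/4$. So $F_\ell$ has a single zero $x_\ell$, and $|x_\ell-\omega_0|\le\kappa$. Since $F_\ell(\Omega)=(\ell-k_*)S(\Omega)$, conditions (2) and (6) show that $A(x_\ell)$ has the sign of $k_*-\ell$. Taking $\ell=k$, we find that the only coherent state is transversally unstable. Taking $\ell=k/2$, we find $U(k/2)=1$. We have proved the following.

**Result 1.** *If $(\omega_0,k)$ lies in the fourth region, then incoherence is stable at $(\omega_0,2k)$. If incoherence is unstable at $(\omega_0,k)$ and stable at $(\omega_0,k')$ with $k'>k$, then some anomalous frequency has $k<2k_*<k'$. If an anomalous frequency satisfies (6), then $(\omega_0,k)$ lies in the fourth region.*

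*(b) Stability analysis of partially coherent states.* By a *partially coherent state* we mean a solution of the infinite system with continuous, uniformly rotating densities $\rho_a(\theta-\Omega t)$ and with $H\ne0$.

In the rotating frame, both groups have the same stationary velocity $V(\theta)$, which is a constant plus a nonzero sinusoid. Each flux $\rho_aV$ is constant, and it is nonzero because $V$ has at most two zeros. Hence both densities are proportional to $1/|V|$. They are the same Poisson kernel,

$$\rho(\theta)=\frac{1-|z|^2}{2\pi|e^{i\theta}-z|^2},\qquad 0<|z|<1,$$

whose order parameter is $z$.

We use the standard reduction [13–15]. Each $w=e^{i\theta_j}$ satisfies the Riccati equation $\dot w=i\omega_0w+\frac12(H-\bar Hw^2)$. Its flow consists of Möbius automorphisms of the unit disk, and these carry Poisson kernels to Poisson kernels. When the two groups share a kernel,

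$$\dot z=i\omega_0z+\tfrac12(H-\bar Hz^2),\qquad H=k_1z(t-\tau_1)+k_2z(t-\tau_2). \tag{7}$$

Substituting $z=re^{i\Omega t}$ with $r>0$, and writing $s=(1+r^2)/2$, we get

$$(1-s)A(\Omega)=0,\qquad \Omega+skS(\Omega)=\omega_0. \tag{8}$$

The partially coherent states are therefore given by

$$A(\Omega)=0\ne S(\Omega),\qquad r=\sqrt{2k_*/k-1},\qquad k_*<k<2k_*. \tag{9}$$

We call such a state *stable* if the linearization of (7), in the frame rotating at $\Omega$, has a simple zero root and all other roots have negative real parts. Part (d) shows that a state stable in this sense persists in large finite networks.

Put $z=re^{i\Omega t+\xi+i\eta}$ and $h=H/z$. Then

$$\dot\xi=\tfrac12(1-|z|^2)\operatorname{Re}h,\qquad \dot\eta=\omega_0-\Omega+\tfrac12(1+|z|^2)\operatorname{Im}h,$$

and $h=-ikS(\Omega)$ in the unperturbed state. Define

$$P(\lambda)=\sum_ak_a\cos\Omega\tau_a\int_0^{\tau_a}e^{-\lambda t}dt,\qquad Q(\lambda)=\sum_ak_a\sin\Omega\tau_a\int_0^{\tau_a}e^{-\lambda t}dt .$$

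Perturbations proportional to $e^{\lambda t}$ satisfy

$$\begin{pmatrix}\lambda[1+(1-s)P]&(1-s)\lambda Q\\ r^2kS(\Omega)-s\lambda Q&\lambda(1+sP)\end{pmatrix}\begin{pmatrix}\xi\\ \eta\end{pmatrix}=0 .$$

The determinant is $\lambda D(\lambda)$, where

$$D(\lambda)=\lambda\left[1+P+s(1-s)(P^2+Q^2)\right]-(1-s)r^2kS(\Omega)Q .$$

Since $Q(0)=-kA'(\Omega)$,

$$D(0)=(1-s)r^2k^2A'(\Omega)S(\Omega). \tag{10}$$

Also $D(\lambda)\to+\infty$ along the positive real axis. If $A'S<0$, there is a positive root. If $A'S=0$, the zero root is multiple. At every coupling strength, then, a stable state must have an anomalous frequency.

For the converse, let $\Omega$ be anomalous and assume

$$\beta:=k(\tau_1+c\tau_2)\le\tfrac14,\qquad \beta k|S(\Omega)|\tau\le1. \tag{11}$$

On the half-plane $\operatorname{Re}\lambda\ge-1/(2\tau)$, the quantities $|P|$, $|Q|$ and $|P\pm iQ|$ are at most $\sqrt e\,\beta<1/2$. We also have $s(1-s)\le1/4$ and $(1-s)r^2\le1/8$. For $|\lambda|\ge1/(2\tau)$ in this half-plane, it follows that

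$$|D(\lambda)-\lambda|\le\frac9{16}|\lambda|+\frac{\sqrt e}{8\tau}\le\left(\frac9{16}+\frac{\sqrt e}4\right)|\lambda|<|\lambda| .$$

By Rouché's theorem, $D$ has exactly one zero in the half-plane. Since $D(-1/(2\tau))<0<D(0)$, this zero is negative, and the state is stable.

Several such states can coexist. Given an integer $L\ge1$, take

$$B=4\pi(L+1),\quad k=\frac1{2B},\quad c=1+2B^2,\quad \tau_1=1,\quad \tau_2=\frac1m,\quad \omega_0=\frac{m\pi-B}2,$$

with $m\equiv1\pmod4$. At $x=m\pi/2+y$,

$$A=-\sin y+c\sin(y/m),\qquad S=\cos y-c\cos(y/m).$$

As $m\to\infty$, there are simple zeros $y_j\to2\pi j$ of $A$ for $j=1,\dots,L$. At these zeros $A'\to-1$ and $kS\to-B$, so they are anomalous. Equation (9) gives $r_j^2\to j/(L+1)$. The two quantities bounded in (11) tend to $1/(2B)$ and $1/2$, so all $L$ states are stable for large $m$.

**Result 2.** *A stable partially coherent state has an anomalous frequency. Under (11), every partially coherent state with an anomalous frequency is stable. For each $L$, there are parameters at which $L$ stable partially coherent states with distinct order parameters coexist.*

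*(c) Exact boundaries for the delays and the coupling ratio.* First let $c=1$. At a zero of $A$ we have $\sin x\tau_2=\pm\sin x\tau_1$. Then $A'S$ equals either $0$ or $-2(\tau_1+\tau_2)\sin^2x\tau_1$, and no frequency is anomalous.

Now let $c\ne1$ and $b=\min(c,1/c)$. Denote by $p$ the delay of the weaker coupling and by $q$ that of the stronger one. Up to a common nonzero factor, which does not affect (2),

$$A=\cos qx-b\cos px,\qquad S=\sin qx-b\sin px .$$

At a zero of $A$,

$$\sin^2qx=1-b^2\cos^2px>b^2\sin^2px .$$

Thus $q>0$, and $S$ has the sign of $\sin qx$. Condition (2) is unchanged by $x\to-x$, so we may assume $\sin qx>0$. The zero is then anomalous exactly when

$$bp\sin px>q\sin qx. \tag{12}$$

This forces $p>q$ and $\sin px>0$. We may therefore write

$$px=\frac\pi2-u+2\pi l_1,\qquad qx=\frac\pi2-v+2\pi l_2,\qquad v=\arcsin(b\sin u),$$

with $|u|<\pi/2$ and integers $l_1,l_2$. For given $u,l_1,l_2$, these equations have a common solution $x$ if and only if

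$$\Theta(u):=pv-qu=\frac\pi2(p-q)+2\pi(pl_2-ql_1). \tag{13}$$

Inequality (12) becomes $bp\cos u>q\cos v$, which is precisely $\Theta'(u)>0$. Squaring gives the equivalent form

$$b^2(p^2-q^2)\sin^2u<b^2p^2-q^2 .$$

It has solutions if and only if $bp>q$. They form the interval $|u|<u_0$, where

$$b\sin u_0=\zeta:=\sqrt{\frac{b^2p^2-q^2}{p^2-q^2}}<b .$$

The odd function $\Theta$ maps this interval increasingly onto $(-\Theta_0,\Theta_0)$, with $\Theta_0=p\arcsin\zeta-q\arcsin(\zeta/b)>0$. An anomalous frequency exists exactly when the right side of (13) can lie in this range.

If $p/q$ is irrational, the values of the right side are dense in $\mathbb R$, so no further condition is needed. If $p=m\tau_0$ and $q=n\tau_0$ with $m,n$ coprime, these values form the set $\frac\pi2\tau_0(m-n+4\mathbb Z)$. Finally, $bp>q$ is the same as $(1-c)(\tau_1-c\tau_2)<0$. This proves the equivalence of (iv) and (v) in our main result.

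**Result 3.** *For fixed $(c,\tau_1,\tau_2)$, the following are equivalent.*

*(i) The fourth region is nonempty.*

*(ii) A stable partially coherent state exists for some $(\omega_0,k)$.*

*(iii) For some $\omega_0$, incoherence is unstable at one coupling strength and stable at a larger one.*

*(iv) An anomalous frequency exists.*

*(v) Both delays are positive,*

$$(1-c)(\tau_1-c\tau_2)<0, \tag{14}$$

*and, if the ratio of the longer delay to the shorter is a fraction $m/n$ in lowest terms,*

$$m\arcsin\zeta-n\arcsin\frac\zeta b>\frac\pi2\operatorname{dist}(m-n,4\mathbb Z), \tag{15}$$

*where $b=\min(c,1/c)$ and $\zeta=\sqrt{(b^2m^2-n^2)/(m^2-n^2)}$.*

*When these conditions hold, the fourth region contains a nonempty open set, and a partially coherent state exists at every point of the region.*

Indeed, Result 1 gives (i)⇒(iii)⇒(iv)⇒(i) and the open set. Result 2 gives (ii)⇒(iv). It also gives (iv)⇒(ii), because (6) implies (11). For the last assertion, take $k'=2k$ in Result 1 to obtain $k_*<k<2k_*$, and apply (9).

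The left side of (15) is less than $(m-n)u_0<(m-n)\pi/2$. Hence there is no fourth region, for any $c$, when $m-n$ is 1 or 2. The left side tends to $(m-n)\pi/2$ as $b\to1$, while the right side is at most $\pi$. Every ratio with $m-n\ge3$ therefore has a fourth region for suitable $c$.

*(d) Stability analysis of finite networks.* Fix a stable partially coherent state $(r,\Omega)$. Constants below may depend on this state and on the parameters, but not on $N_1$ or $N_2$.

Consider a history of the form $e^{i\theta_j(t)}=M_t(w_j)$, where the $w_j$ are fixed points of the unit circle and $M_t$ is a continuous family of disk automorphisms. This form is preserved for $t\ge0$, and $z=M_t(0)$ then obeys the Riccati equation with the true field $H$. Let $\mu_{a,n}$ be the average of $w_j^n$ over group $a$, and put

$$r_0=\frac{1+r}2,\qquad \epsilon=\sum_{a=1,2}\ \sum_{n\ge1}r_0^{\,n-1}|\mu_{a,n}| .$$

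Expanding $M_t(w)=(z+e^{i\varphi}w)/(1+\bar ze^{i\varphi}w)$ in powers of $w$ gives $|Z_a-z|\le\epsilon$ whenever $|z|\le r_0$. While $|z|\le r_0$ over the delay interval, $z$ thus solves (7) with an error of at most $\kappa\epsilon$. For independent uniform $w_j$ we have $\mathbb E|\mu_{a,n}|^2=1/N_a$, and so

$$\mathbb E\,\epsilon\le\frac{2}{(1-r_0)\sqrt{N_{\min}}},\qquad N_{\min}=\min(N_1,N_2). \tag{16}$$

*Persistence.* We measure the distance to the state by

$$d(t)=\min_\phi\ \max_{t-\tau\le t'\le t}|z(t')-re^{i(\Omega t'+\phi)}| .$$

In the frame rotating at $\Omega$, the state is a circle of equilibria of (7), whose tangent spans the zero eigenspace. We use a standard fact about linear retarded equations [16, Chap. 7]: if zero is a simple root and all other roots have negative real parts, the solution operator converges in norm to the spectral projection onto the zero eigenspace.

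Choose a time $T_0$ at which the two operators differ by at most $1/4$. Linearizing about the nearest equilibrium and using Gronwall's inequality, we obtain, for small $d(t)$ and $\epsilon$,

$$\max_{[t,t+T_0]}d\le C\,[d(t)+\epsilon],\qquad d(t+T_0)\le\tfrac14d(t)+C\,[d(t)^2+\epsilon].$$

The first bound keeps $|z|<r_0$, so the error estimate remains valid. By iteration, there is $\delta_0>0$ such that, if $\epsilon\le\delta_0$ and $d(t_0)\le\delta_0$ at some $t_0\ge0$, then

$$\sup_{t\ge t_0}d(t)\le C\,[d(t_0)+\epsilon],\qquad \limsup_{t\to\infty}d(t)\le C\epsilon. \tag{17}$$

For example, sample the phases independently from the density of the state, and let them rotate at $\Omega$ for $t\le0$. Then $d(0)=0$, and $\sup_{t\ge0}\big||Z_a|-r\big|$ is $O(N_{\min}^{-1/2})$ in probability. This requires no restriction on $k$.

We next show that the state is reached from uniformly random phases when (6) holds. We work in the frame rotating at $\omega_0$ and take $\tau=1$, so that $\kappa\le1/4$. The couplings become $g_a=k_ae^{-i\omega_0\tau_a}$. For functions $\gamma$ bounded by $2\kappa$, define

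$$\mathcal H[\gamma](t)=\sum_ag_a\exp\left(-\int_{t-\tau_a}^t\gamma\right).$$

Since $\kappa\sqrt e<2\kappa\le1/2$,

$$|\mathcal H[\gamma]|\le2\kappa,\qquad |\mathcal H[\gamma](t)-\mathcal H[\tilde\gamma](t)|\le\tfrac12\sup_{[t-1,t]}|\gamma-\tilde\gamma|. \tag{18}$$

For each $R\in[0,1]$, the map $\gamma\mapsto\frac12(\mathcal H[\gamma]-R\overline{\mathcal H[\gamma]})$ is therefore a contraction on the constants with $|\gamma|\le2\kappa$. Denote its fixed point by $\gamma_R$. The unstable eigenvalue of incoherence, provided by Result 1, solves $\gamma=\frac12\mathcal H[\gamma]$ and has modulus at most $\kappa/2$. It must equal $\gamma_0$, so $\operatorname{Re}\gamma_0>0$.

*Convergence of slow solutions.* Call a solution of (7) *slow* if it is defined for all real $t$ and satisfies $0<|z|<1$ and $|\dot z|\le2\kappa|z|$ in the present frame. The use of such solutions for small delays goes back to Ryabov and Driver [17]. We claim that $d(t)\to0$ for every slow solution.

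Put $\gamma=\dot z/z$, $h=H/z=\mathcal H[\gamma]$, $R=|z|^2$ and $\alpha=\operatorname{Re}h$. These functions are smooth, and

$$\gamma=\tfrac12(h-R\bar h),\qquad \dot R=R(1-R)\alpha. \tag{19}$$

Applying (18) to translates of $\gamma$, and differentiating the first equation in (19), we find

$$|\dot h(t)|\le\tfrac12\max_{[t-1,t]}|\dot\gamma|,\qquad |\dot\gamma|\le|\dot h|+\tfrac1{16}|\alpha|. \tag{20}$$

If $\alpha$ has no zeros at large times, then $R$ is eventually monotone. Otherwise, let $T>0$ be any zero of $\alpha$, and set $E=\max_{[-1,T]}e^{t/4}|\dot\gamma(t)|$. Integrating the first bound in (20) backward from $T$ gives

$$|\alpha(t)|\le2e^{1/4}Ee^{-t/4}\qquad(0\le t\le T).$$

The second bound then gives $e^{t/4}|\dot\gamma(t)|\le\frac58e^{1/4}E\le0.81E$ on $[0,T]$. So the maximum $E$ is attained on $[-1,0]$ and does not depend on $T$. Letting $T\to\infty$ shows that $\alpha$ is integrable on $[0,\infty)$.

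In both cases $R$ has a limit $R_\infty$. By (18) and (19), $\limsup|\gamma-\gamma_{R_\infty}|$ is at most half of itself, so $\gamma\to\gamma_{R_\infty}$. The value $R_\infty=0$ is impossible because $\operatorname{Re}\gamma_0>0$. Hence $\gamma_{R_\infty}=i(x-\omega_0)$ for a real $x$, and the frequency $x$ and radius $\sqrt{R_\infty}$ solve (8).

If $R_\infty=1$, then $x$ is the frequency of the coherent state, and $\alpha\to kA(x)<0$. Then $R<1$ is eventually decreasing, which is a contradiction. So $A(x)=0$, with $|x-\omega_0|\le\kappa$. By (6), $x=\Omega$, and then $R_\infty=r^2$. This proves the claim.

*Escape from incoherence.* Let the network rotate freely for $t\le0$, so that $M_t$ is the identity there in the present frame. We claim that there is $\epsilon_1>0$ such that, whenever $H(0)\ne0$ and $\epsilon\le\epsilon_1$, we have $d(t)\le\delta_0$ at some $t\ge0$.

Let $Y_a$ be the average of $e^{2i\theta_j}$ over group $a$. Then $\dot Z_a=\frac12(H-\bar HY_a)$ for $t>0$, while $Z_a$ and $H$ are constant for $t\le0$. Thus $|\dot H(t)|\le\kappa\max_{[t-1,t]}|H|$. It follows that, for all $t$,

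$$\max_{[t-1,t]}|H|\le2|H(t)|,\qquad |\dot H|\le2\kappa|H|,\qquad H\ne0. \tag{21}$$

Indeed, the first inequality holds initially. As long as it holds, it implies the other two, and these improve its constant from $2$ to $\sqrt e$.

Suppose the claim fails along a sequence of networks with $\epsilon\to0$. In each group, the empirical distribution of the $w_j$ tends weakly to the uniform one. By the mean value property, $Z_a-z\to0$ and $Y_a-z^2\to0$. The convergence is uniform for $z$ in compact subsets of the open disk, since the corresponding automorphisms form a compact family.

Put $\delta=\sqrt{\operatorname{Re}\gamma_0}<1$. If a late member of the sequence had $|z|<\delta$ for all time, it would have $|Y_a|\le2\delta^2$. By (21), the function $\gamma_H=\dot H/H$ would satisfy

$$\left|\gamma_H-\tfrac12\mathcal H[\gamma_H]\right|\le\tfrac12\delta^2\qquad(t>1).$$

Then (18) would give $\limsup|\gamma_H-\gamma_0|\le\frac23\delta^2$. So $|H|$ would grow exponentially, contrary to $|H|\le\kappa$.

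Hence $|z|$ reaches $\delta$ at a first time $T$. Along the sequence $T\to\infty$, because $|\dot z|\le|H|\le|H(0)|e^{2\kappa t}$ and $H(0)\to0$.

The functions $z(T+t)$ are uniformly Lipschitz. On bounded intervals they stay away from the unit circle, since $|\frac d{dt}\ln(1-|z|^2)|\le\kappa$. A subsequence therefore converges locally uniformly to a solution of (7) on $\mathbb R$ with $|z(0)|=\delta$ and $|z|<1$. The limit inherits the first inequality in (21), so

$$|H(t)|\le\kappa|z(t)|+\kappa\max_{[t-1,t]}|\dot z|\le\kappa|z(t)|+\tfrac12|H(t)| .$$

Thus $|\dot z|\le|H|\le2\kappa|z|$. The limit never vanishes and is slow, so its distance $d$ tends to zero. Late members of the subsequence then reach $d\le\delta_0$. This contradiction proves the claim.

We now return to the original frame. By (17), when $H(0)\ne0$ and $\epsilon$ is small, at large times we have

$$|Z_a|=r+O(\epsilon),\qquad H/z=-ikS(\Omega)+O(\epsilon),\qquad \tfrac d{dt}\arg z=\Omega+O(\epsilon).$$

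The relative phase $\psi=\theta_j-\arg z$ obeys $\dot\psi=kS(\Omega)(s-r\cos\psi)+O(\epsilon)$, where $s>r$. Integrating over full turns, its mean rate is, up to $O(\epsilon)$,

$$kS(\Omega)\sqrt{s^2-r^2}=(k-k_*)S(\Omega).$$

For random phases, $H(0)\ne0$ almost surely, and Markov's inequality applied to (16) bounds $\epsilon$. This gives our last result. Small networks are covered by enlarging the constant.

**Result 4.** *Let $\Omega$ be anomalous and let (6) hold. Let the phases $\theta_j(0)$ be independent and uniform, with $\theta_j(t)=\theta_j(0)+\omega_0t$ for $t\le0$. For every $\nu>0$ there is a constant $C$, independent of $N_1$ and $N_2$, such that with probability at least $1-\nu$,*

$$\limsup_{t\to\infty}\left||Z_a(t)|-\sqrt{\frac{2k_*}k-1}\right|\le\frac C{\sqrt{N_{\min}}}\qquad(a=1,2),$$

*and, for every oscillator $j$,*

$$\limsup_{t\to\infty}\left|\frac{\theta_j(t)}t-\Omega-(k-k_*)S(\Omega)\right|\le\frac C{\sqrt{N_{\min}}}.$$

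As an example, take $c=2$, $\tau_1=5$ and $\tau_2=1$. Then

$$A(\pi/2+y)=-\sin y\,(3-20\sin^2y+16\sin^4y),\qquad S(\pi/2)=-1,$$

so $\Omega=\pi/2$ is anomalous. With $\omega_0=\pi/2-1/120$, condition (6) holds for all $1/120<k<1/60$. Across this interval, the limiting order parameter $\sqrt{1/(60k)-1}$ falls continuously from 1 to 0.

*Conclusions and discussion.* We have determined exactly when identical oscillators with sinusoidal, time-delayed positive and negative couplings have a fourth region. Condition (14) says that the weighted mean delay $(k_1\tau_1+k_2\tau_2)/(k_1+k_2)$ is negative. When inhibition is $c>1$ times as strong as excitation, the excitatory delay must be more than $c$ times the inhibitory one. Equal delays and a vanishing delay both fail the criterion, which explains the three regions of [3]. In the weak-coupling wedges (6), doubling the coupling takes the population continuously from coherence to incoherence, and the oscillators drift relative to their own mean field.

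Three limits should be noted. First, the fourth region is defined by the transversal test used in [3]. A coherent state with $A(\Omega)>0$ also has in-phase perturbations, governed by $\lambda[1+P(\lambda)]=0$. These cannot grow if $k(\tau_1+c\tau_2)<1$, and we have not classified them at stronger coupling. Second, apart from uniform incoherence, the classification does not cover states with $H=0$ or with nonuniform rotation. Third, a partially coherent state exists throughout the fourth region, but we have proved its stability only under (11), and its emergence from random phases only under (6). Whether every point of the region has a stable one remains open.
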